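# Softening The Evidence: A Computational Threshold For Generalized Inference

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Hard evidence makes inference easier, because an observed node cuts every loop through it. [Teh and Welling, 2001] studied a softer kind of evidence, which prescribes only the marginal of a node. Generalized inference asks for the distribution closest to the prior that has these marginals. They solved it on trees. On loopy graphs they minimized a Bethe free energy in which a softly observed node cuts loops just as a hard one does. In the true problem it does not. They remarked that the true problem is intractable, and that convergence of message passing does not show its answer to be good. This leaves a basic question: how soft may the evidence be before it stops acting like hard evidence?

The known results lie far apart. Fitting potentials to marginals is NP-hard in the worst case [Bresler et al., 2014], [Montanari, 2015]. Dynamics that preserve all marginals converge quickly for binary networks whose total weight per node is a small constant [Caputo and Sinclair, 2024], and for independent sets with small marginals [Abbaszadeh Minab et al., 2026]. The closest sharp result is due to [Carlson et al., 2022]. They impose a single constraint, on the total magnetization of a ferromagnet of bounded degree, and find a computational threshold at the spontaneous magnetization of the regular tree. Their algorithm rests on the Lee–Yang theorem, which needs positive weights and biases of one sign.

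In this paper we will locate the threshold for generalized inference on arbitrary graphs whose interactions are individually weak but may be strong in total. Take a network of $\pm1$ units with small weights $W_{ij}$ of either sign, where $\sum_j|W_{ij}|\le L$ and $L>1$. Suppose every node is softly observed, with a mean of absolute value at least $m$. Let $m^*$ be the positive root of
$$m^*=\tanh(Lm^*).$$
We show that **generalized inference can be solved to any accuracy in polynomial time if $m>m^*$, and is NP-hard if $m<m^*$** (theorem 4).

This is one case of a result for all alphabets and all pairwise potentials. We attach to each edge a *load*, computed from its potential and the beliefs at its two ends. Suppose the loads at every node sum to less than one. Then the Bethe beliefs are accurate at every node, hidden nodes included, and a parallel bouncing iteration refines them to any precision (theorem 1). The constant one is sharp for *every* potential. Above it the Bethe beliefs can be wrong (theorem 2), and arbitrarily small perturbations of networks with unit load are NP-hard (theorem 3).

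The tractable region extends beyond the region of uniqueness. For equal positive weights and evidence just above $m^*$, the fitted network has a second, metastable state with the opposite sign. So a proof cannot rely on the decay of correlations under all boundary conditions. We instead prove that the partition function has no complex zeros, by a maximum principle, and then apply the interpolation method [Barvinok, 2016], [Patel and Regts, 2017].

Several ingredients have antecedents. The inequality defining the load is a weak-coupling form of hypercontractivity [Ahlswede and Gács, 1976], and of the matrix norm criterion for dominant phases in [Galanis et al., 2015]. Inductions that remove one node while tracking Hölder norms appear in [Sah et al., 2020]. Mean field bounds such as [Basak and Mukherjee, 2017] also cover arbitrary graphs, but give the log partition function only up to an error that grows with the graph. Our hardness proof uses gadgets with two phases, as in [Sly, 2010], and the convex optimization step of [Bresler et al., 2014] and [Montanari, 2015].

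## 2 Soft Evidence and the Load of an Edge

Consider $n$ nodes with $q$ states each, positive potentials, and the prior
$$P(x)\propto\prod_{(ij)}\Psi_{ij}(x_i,x_j)\prod_i\Psi_i(x_i).\tag{1}$$
We regard $\psi_{ij}=\log\Psi_{ij}$ as a matrix, with $\psi_{ji}=\psi_{ij}^\top$ and $\psi_{ij}=0$ if there is no edge. Let $a_{ij}=\max|\psi_{ij}|$. The network is *$(L,\eta)$-weak* if $\sum_ja_{ij}\le L$ for every node and $a_{ij}\le\eta$ for every edge.

### 2.1 The generalized posterior

Given evidence $\hat b_i$ for $i\in V$, the generalized posterior $Q$ minimizes $KL(Q\|P)$ subject to $Q(x_i)=\hat b_i(x_i)$ for $i\in V$. The remaining nodes are hidden. Suppose a distribution of the form
$$Q(x)\propto P(x)\prod_{i\in V}e^{\lambda_i(x_i)}\tag{2}$$
meets the constraints, where $\lambda_i=-\infty$ exactly where $\hat b_i=0$. Then it is the minimizer, since $KL(Q'\|P)=KL(Q'\|Q)+KL(Q\|P)$ for every feasible $Q'$.

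To *solve generalized inference to accuracy $\epsilon$* is to find, within $\epsilon$, the single and pairwise marginals of $Q$ and the finite multipliers $\lambda_i(x_i)$, the latter up to one constant per node.

### 2.2 Loads

The load $w(\psi;b,b')$ is the least $w\ge0$ such that
$$(p-b)^\top\psi\,(p'-b')\le w\,[KL(p\|b)+KL(p'\|b')]\tag{3}$$
for all distributions $p,p'$ with finite divergences. By Pinsker's inequality $w\le\max|\psi|$. Adding a function of one variable to $\psi$ does not change $w$. For beliefs $b=(b_i)$ we write $w_{ij}=w(\psi_{ij};b_i,b_j)$. An edge that ends at hard evidence has load zero.

For $\pm1$ units put $\kappa(m)=m/\operatorname{artanh}m$, which decreases from $1$ to $0$ as $|m|$ goes from $0$ to $1$. Let $b$ and $p$ have means $m$ and $m'$. The inequality of [Kearns and Saul, 1998], in its dual form, says that $(m'-m)^2\le2\kappa(m)KL(p\|b)$. Equality holds at $m'=-m$. Hence for $\psi_{ij}=W_{ij}x_ix_j$ and beliefs with means $m_i,m_j$,
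$$w_{ij}\le|W_{ij}|\sqrt{\kappa(m_i)\kappa(m_j)},\tag{4}$$
with equality if $W_{ij}>0$ and $m_i=m_j$.

### 2.3 Stationary beliefs

We call beliefs $b$ *nearly stationary* if $b_i=\hat b_i$ on $V$ and, at each hidden node,
$$b_i\propto\Psi_i\exp\Big(\sum_j\psi_{ij}b_j-r_i\Big)\quad\text{with }\|r_i\|_\infty\le2L\eta.\tag{5}$$
If all nodes are observed, the evidence itself is nearly stationary.

So is every fixed point of the updates of [Teh and Welling, 2001]. At such a point $b_i\propto\Psi_i\prod_jM_{ji}$ for hidden $i$, where $M_{ji}\propto\Psi_{ij}p$ and $p\propto b_j/M_{ij}$. Since $\log M_{ij}$ is within $a_{ij}$ of a constant, $\|p-b_j\|_1\le a_{ij}$. By Hoeffding's lemma, $\log M_{ji}$ is then within $2a_{ij}^2$ of $\psi_{ij}b_j$ plus a constant. Summing over $j$ gives (5).

## 3 Generalized Inference Below Unit Load

Fix an $(L,\eta)$-weak network and beliefs with
$$\sum_jw_{ij}\le1-\delta\quad\text{for all }i.\tag{6}$$
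By subtracting functions of one variable, we center each $\psi_{ij}$ so that $\psi_{ij}b_j=0$ and $\psi_{ji}b_i=0$. This preserves the loads and at most quadruples $a_{ij}$, $L$ and $\eta$. We keep the same symbols for the centered quantities. Implied constants depend only on $q,L,\delta$.

### 3.1 Local norms

For a small $\omega>0$ let $\pi_i=b_i+\omega$. For functions of $x_i$ define the bilinear form $\langle u,v\rangle=\sum_x\pi_i(x)u(x)v(x)$ and the norm $|u|^2=\langle\bar u,u\rangle$. Define operators $C_i$ and $A_{ij}$ by
$$\langle u,C_iv\rangle=\operatorname{Cov}_{b_i}(u,v),\qquad(A_{ij}v)(x)=\sum_y\psi_{ij}(x,y)\pi_j(y)v(y).$$
Then $0\preceq C_i\preceq I$, and $A_{ji}$ is the adjoint of $A_{ij}$.

Expand (3) to second order at $(b_i,b_j)$. This shows that the matrix $\sqrt{b_i(x)b_j(y)}\,\psi_{ij}(x,y)$ has spectral norm at most $w_{ij}$. Replacing $b$ by $\pi$ moves each entry by at most $2\sqrt\omega\,a_{ij}$, so $\|A_{ij}\|\le w_{ij}+2q\sqrt\omega\,a_{ij}$. We fix $\omega$ so small that, for every node $i$ and set of nodes $S$,
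$$\sum_{j\in S}\|A_{ij}\|\le\sum_{j\in S}w_{ij}+\delta/4.\tag{7}$$

### 3.2 Absence of zeros

A *field* is a family $t=(t_i)$ of complex functions of $x_i$. For a set of nodes $S$ and $\theta\in\mathbb C$ let
$$Z_S(t)=\mathbb E\exp\Big(\sum_{i\in S}t_i(x_i)+\theta\sum_{(ij)\subset S}\psi_{ij}(x_i,x_j)\Big),$$
where the $x_i\sim b_i$ are independent. Write $\psi_i^x$ for the field $(\psi_{ij}(x,\cdot))_j$. Summing over the state of node $i$ gives
$$Z_S(t)=\sum_xb_i(x)e^{t_i(x)}Z_{S\setminus i}(t+\theta\psi_i^x).\tag{8}$$

**Lemma 1** *Let $\alpha>0$ be small enough in terms of $q,L,\delta$, and let $\eta\le\alpha^3$. Suppose $\theta$ is within $\alpha^2$ of $[0,1]$ and $\|s\|_\infty\le\alpha^2$. Then $Z_S(s)\ne0$ for every $S$. Moreover, for every $i\in S$ and every state $x$,*
$$Z_{S\setminus i}(s+\theta\psi_i^x)/Z_{S\setminus i}(s)=1+O(\alpha).\tag{9}$$

**Proof.** Implied constants in this proof do not depend on $\alpha$. Put $\phi=\theta\psi$. Then replace $\psi$ by $\theta_0\psi$, where $\theta_0\in[0,1]$ is nearest to $\theta$, and keep $w_{ij},a_{ij}$ as upper bounds. Now $|\phi_{ij}-\psi_{ij}|\le\alpha^2a_{ij}$ entrywise.

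Let $\zeta=\delta\omega/4$ and $c_i=c_i(S)=1-\delta/2-\sum_{j\in S}w_{ij}\ge\delta/2$. For real $u$ and complex $t$ define
$$G_i(u,c)=c\log\mathbb E_{b_i}e^{u/c}=\max_p\,[p\cdot u-c\,KL(p\|b_i)],$$
$$g_i=G_i(\Re t_i,c_i)+\tfrac\zeta2|t_i|^2+\alpha(|\Re t_i|+|\Im t_i|),\qquad\Phi_S(t)=\sum_{i\in S}g_i.$$
We prove by induction on $|S|$ that $Z_S(s)\neq0$ and
$$|Z_S(s+t)|\le|Z_S(s)|\,e^{\Phi_S(t)}\quad\text{for all fields }t.\tag{10}$$
This is trivial for empty $S$. Assume it for all proper subsets of $S$.

*Removing a node.* Let $i\in S$ and $S'=S\setminus i$. For $j\in S'$ we have $c_j(S')=c_j+w_{ij}$. Let $p_j\propto b_j\exp(\Re t_j/(c_j+w_{ij}))$. Hoeffding's lemma and the variational formula for $G_j$ give, for real $v$,
$$G_j(\Re t_j+v,\,c_j+w_{ij})\le G_j(\Re t_j,c_j)-w_{ij}KL(p_j\|b_j)+p_j\cdot v+O(|v|^2).$$
Therefore, for every field $h$,
$$\begin{aligned}\Phi_{S'}(t+h)\le\Phi_S(t)-g_i+\sum_{j\in S'}\Big[&p_j\cdot\Re h_j-w_{ij}KL(p_j\|b_j)+\zeta\,\Re\langle\bar t_j,h_j\rangle\\&+\alpha(|\Re h_j|+|\Im h_j|)+O(|h_j|^2)\Big].\end{aligned}\tag{11}$$

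Take $t=0$ and $h=z\phi_i^x$ with $z\in\mathbb C$. Since $\psi$ is centered, the right side is $O(\alpha|z|+\eta|z|^2)$. By induction the entire function $Z_{S'}(s+z\phi_i^x)/Z_{S'}(s)$ is $O(1)$ on $|z|\le1/\alpha$. It equals $1$ at $z=0$, so the Schwarz lemma gives (9). By (8),
$$Z_S(s)=(1+O(\alpha))Z_{S'}(s)\ne0.\tag{12}$$

It remains to show that $D(t)=\log|Z_S(s+t)/Z_S(s)|-\Phi_S(t)$ is never positive.

*Large fields.* Let $\tau=\max_j|t_j|$, and remove a node $i$ attaining this maximum. The function $\rho=\sum_{j\in S'}A_{ij}\Re t_j$ has mean zero under $b_i$, and $\|\rho\|_\infty\le\tau/\sqrt\omega$ by (7). Combine (8), the induction hypothesis, (11) with $h=\phi_i^x$, and (12). We obtain
$$D(t)\le\log\mathbb E_{b_i}\exp\Big(\Re t_i+\sum_j\psi_{ij}p_j+\zeta\rho\Big)-\sum_jw_{ij}KL(p_j\|b_j)-g_i+O(\alpha+\alpha\tau).$$
Write the first term as a maximum over $p$, and bound each $p^\top\psi_{ij}p_j$ by (3). Since $1-\sum_jw_{ij}=c_i+\delta/2$, the first two terms together are at most
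$$G_i(\Re t_i,c_i)+G_i(\zeta\rho,\delta/2).$$
By Hoeffding's lemma $G_i(\zeta\rho,\delta/2)\le\zeta^2\tau^2/(\delta\omega)=\zeta\tau^2/4$. Hence
$$D(t)\le-\zeta\tau^2/4+O(\alpha+\alpha\tau).\tag{13}$$

*The cavity field at a maximum.* Suppose $D$ is positive somewhere. By (13) it has a global maximizer $t$. There $\tau>0$ and $\sigma:=\tau+\alpha=O(\sqrt\alpha)$. Put
$$R=\alpha+\max_j\max\{(1/c_j+\zeta)|\Re t_j|,\ \zeta|\Im t_j|\},$$
so that $\zeta\sigma/2\le R=O(\sigma)$. Now remove a node $i$ attaining this maximum. For a complex function $v$ of $x_i$ define
$$h=\sum_x\pi_i(x)v(x)\phi_i^x,\qquad F(v)=\frac{Z_{S'}(s+t+h)}{Z_S(s+t)}.$$
We have $h_j=A_{ji}v+O(\alpha^2a_{ij}|v|)$ and $b_j\cdot A_{ji}v=0$. Consequently
$$p_j\cdot\Re h_j=\frac{\langle C_j\Re t_j,\Re h_j\rangle}{c_j+w_{ij}}+O(\sigma^2a_{ij}|v|).$$
The sum in (11) is thus at most
$$R\sum_j(|\Re h_j|+|\Im h_j|)+O(\sigma^2|v|+\eta|v|^2).$$
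Let $B=1-c_i-\delta/4$, which bounds $\sum_{j\in S'}\|A_{ji}\|$ by (7). Use the induction hypothesis, $D(t)>0$, (12), and the bounds $-g_i\le O(\tau)$ and $\eta\le\sigma^3$. They give
$$\log|F(v)|\le BR\,(|\Re v|+|\Im v|)+O(\sigma)\quad\text{for }|v|\le1/\sigma.\tag{14}$$
In particular $F$ is $O(1)$ on this ball. By Cauchy's estimates there is a function $H$ with $|H|=O(\sigma)$ such that
$$F(v)=F(0)+\langle v,H\rangle+O(\sigma^2|v|^2)\quad\text{for }|v|\le1/(2\sigma).\tag{15}$$

Let $y(x)=\partial\log Z_S(s+t)/\partial t_i(x)$. By (8),
$$y(x)=b_i(x)e^{s_i(x)+t_i(x)}F(\mathbf 1_x/\pi_i(x)).$$
Since $\sum_xy(x)=1$, we get $F(0)=1+O(\sigma)$. It follows that for real $v$,
$$(y-b_i)\cdot v=\langle v,C_i(t_i+H)\rangle+O(\sigma^2|v|).\tag{16}$$
Next compare (14) with the real part of (15), for real and for purely imaginary $v$ of norm $\sigma^{-1/2}$. This yields
$$|\Re H|,\ |\Im H|\le BR+O(\sigma^{3/2}).\tag{17}$$

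*The contradiction.* Let $u$ be whichever of $\Re t_i,\Im t_i$ attains the maximum in $R$. Then $u\ne0$, so $D$ is differentiable in $u$ and its gradient vanishes. Put $k=\zeta+\alpha/|u|$. By (16),
$$\begin{aligned}(\beta C_i+k)u&=C_i\Re H+O(\sigma^2),&&\beta=1/c_i-1,&&\text{if }u=\Re t_i,\\(\beta C_i+k)u&=-C_i\Im H+O(\sigma^2),&&\beta=1,&&\text{if }u=\Im t_i.\end{aligned}$$
Because $0\preceq C_i\preceq I$, the operator $(\beta C_i+k)^{-1}C_i$ has norm at most $1/(\beta+k)$. Also $(\beta+k)\|(\beta C_i+k)^{-1}\|\le1+\beta/\zeta=O(1)$. So (17) gives
$$(\beta+\zeta)|u|+\alpha\le BR+O(\sigma^{3/2}).$$
In both cases the left side is at least $(1-c_i)R=(B+\delta/4)R$. Thus $R=O(\sigma^{3/2})$. For small $\alpha$ this contradicts $R\ge\zeta\sigma/2$, and (10) follows. □

### 3.3 Computing partition functions

We now take $\alpha$ to be a small constant depending only on $q,L,\delta$.

**Lemma 2** *Let $\eta\le\alpha^3$, $\theta=1$, and let $s$ be real with $\|s\|_\infty\le\alpha^2$. Then $\log Z_S(s)$ can be found within $\epsilon$, with probability $1-\epsilon$, in time $(n/\epsilon)^{O(1)}$. On graphs of bounded degree this can be done deterministically in polynomial time.*

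**Proof.** Let $\ell(\theta)$ be $\log Z_S(s)$ minus its explicit value at $\theta=0$. By lemma 1, $\ell$ is analytic in the $\alpha^2$-neighborhood of $[0,1]$, where $\Re\ell\le O(n)$.

There is a fixed polynomial $\chi$, with $\chi(0)=0$ and $\chi(1)=1$, that maps a disc of radius greater than one into this neighborhood [Barvinok, 2016, lemma 2.2.3]. By Carathéodory's inequality the $k$th Taylor coefficient of $\ell\circ\chi$ is $O(ne^{-ck})$ for a constant $c>0$. So it suffices to know the first $O(\log(n/\epsilon))$ Taylor coefficients of $\ell$, each within $(\epsilon/n)^{O(1)}$.

The $k$th coefficient of $\ell$ is
$$\frac1{k!}\sum_{e_1,\dots,e_k}\operatorname{cum}(\psi_{e_1},\dots,\psi_{e_k}).$$
The sum is over edges, and the joint cumulants are taken under the product distribution proportional to $\prod_ib_ie^{s_i}$. Join two indices in $\{1,\dots,k\}$ when their edges share a node, and let $\mathcal T(e)$ count the spanning trees of this graph. The cumulant bound for dependency graphs [Féray et al., 2016, chapter 9] states that
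$$|\operatorname{cum}(\psi_{e_1},\dots,\psi_{e_k})|\le2^{k-1}\mathcal T(e)\prod_la_{e_l}.$$

Draw a uniform labelled tree on $\{1,\dots,k\}$, rooted at $1$. Assign the edge $e$ to the root with probability $a_e/(Ln)$. Assign to each child an edge $e$ meeting its parent's edge, with probability $a_e/(2L)$. With the leftover probability, stop and return zero. A given tuple is drawn with probability
$$\frac{\mathcal T(e)\prod_la_{e_l}}{k^{k-2}Ln(2L)^{k-1}}.$$
Its cumulant, divided by $k!$ times this probability, is an unbiased estimator bounded by $ne^{O(k)}$.

The tuple involves at most $k+1$ nodes. The estimator therefore costs $e^{O(k)}$ to evaluate, by the moment–cumulant recursion and the matrix-tree theorem. Polynomially many samples suffice. With bounded degree there are only $ne^{O(k)}$ connected multisets of $k$ edges, and we sum over all of them. □

### 3.4 Bouncing the cavity fields

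**Theorem 1** *For all $q,L$ and $\delta>0$ there is $\eta_0>0$ with the following property. Take an $(L,\eta)$-weak network on any graph, with $\eta\le\eta_0$, and any evidence. Let $b$ be nearly stationary beliefs satisfying (6). Then for all nodes $i\neq j$,*
$$Q(x_i)=b_i(x_i)(1+O(\eta)),\qquad Q(x_i,x_j)=b_i(x_i)b_j(x_j)+O(\eta).$$
*Given $b$, a randomized algorithm solves generalized inference to accuracy $\epsilon$ in time polynomial in $n$ and $1/\epsilon$. On graphs of bounded degree the algorithm is deterministic.*

**Proof.** Set $\theta=1$ and let
$$Q_s(x)\propto\prod_ib_i(x_i)e^{s_i(x_i)}\prod_{(ij)}e^{\psi_{ij}(x_i,x_j)}.$$
Suppose $s$ is real and $s_i=r_i$ at the hidden nodes. By (5), $Q_s$ then has the form (2), with
$$\lambda_i=\log(\hat b_i/\Psi_i)+s_i-\sum_j(\log\Psi_{ij})b_j.\tag{18}$$
We must choose $s$ on $V$ so that the constraints hold.

For complex $s$, let $y_j(s)$ be the marginal of $Q_s$ at $j$. Let $y_j^{\setminus i}(s)$ be the same marginal with node $i$ deleted. By lemma 1 these are analytic on $\|s\|_\infty<\alpha^2$ and equal $b_j(1+O(\alpha))$. By Cauchy's estimate they are $O(\alpha^{-2})$-Lipschitz in the supremum norm on $\|s\|_\infty\le3\alpha^2/4$.

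Let $H_i(x;s)=O(\alpha)$ be the logarithm of the ratio (9) for the whole network. For $\|s\|_\infty\le\alpha^2/2$ we have
$$H_i(x;s)=\int_0^1\sum_j\psi_{ij}(x,\cdot)\cdot y_j^{\setminus i}(s+z\psi_i^x)\,dz,\qquad y_j(s)=\sum_xy_i(x;s)\,y_j^{\setminus i}(s+\psi_i^x).$$
Hence $e_i(s):=H_i(s)-\sum_j\psi_{ij}y_j(s)$ is $O(\eta\alpha^{-2})$. Being analytic, it is $O(\eta\alpha^{-4})$-Lipschitz on $\|s\|_\infty\le\alpha^2/4$.

For a real field $u$ put $\|u\|=\max_i|u_i|$, and define $T_i(u)=\sum_j\psi_{ij}p_j$ with $p_j\propto b_je^{u_j}$. Then $T(0)=0$. The derivative of $T$ at $0$ has blocks $A_{ij}C_j$, so its norm is at most $1-3\delta/4$ by (6) and (7). For small $\alpha$, $T$ is therefore $(1-\delta/2)$-Lipschitz on the ball $\|u\|=O(\alpha)$ that contains all the fields below.

By (8), $y_i(s)\propto b_ie^{U_i}$, where $U=s+H(s)$. Thus for real $s$,
$$U=s+T(U)+e(s),\tag{19}$$
and $U$ is the only solution of (19) in that ball.

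Given a real field $v$, define $(u_i,s_i)=(v_i,r_i)$ at hidden nodes and $(u_i,s_i)=(0,v_i)$ at observed nodes. Update all nodes in parallel by
$$v_i\leftarrow\begin{cases}r_i+T_i(u)+e_i(s)&i\notin V,\\-T_i(u)-e_i(s)&i\in V.\end{cases}\tag{20}$$
A hidden node accepts its incoming field, while an observed node bounces it back.

Now $\alpha$ is fixed, and we take $\eta_0$ small. On the ball $\|v\|\le\sqrt\omega\,\alpha^2/4$, the map (20) is $(1-\delta/4)$-Lipschitz and moves $0$ by $O(\eta)$. It converges geometrically to a fixed point of norm $O(\eta)$.

At the fixed point $u$ solves (19), so $U=u$. Hence $y_i(s)=\hat b_i$ on $V$, and $Q_s=Q$. The estimate for single marginals follows from $u=O(\eta)$. The estimate for pairs follows from $y_j^{\setminus i}(s+\psi_i^x)=y_j(s)+O(\eta)$.

Finally, $e^{H}$, the marginals $y$ and the pairwise marginals are explicit multiples of ratios of partition functions covered by lemma 2. We run $O(\log(1/\epsilon))$ rounds of (20), each to accuracy a small multiple of $\epsilon$, and read off the multipliers from (18). □

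## 4 Generalized Inference Above Unit Load

Fix a matrix $\psi$ and strictly positive distributions $b,b'$. A *block* consists of $N$ left nodes and $N$ right nodes, with log potential $\psi/N$ between each left node and each right node. For a pair of distributions $z=(p,p')$ put
$$f(z)=KL(p\|b)+KL(p'\|b')-(p-b)^\top\psi(p'-b').$$
Let $z_0=(b,b')$. Distances in this section are Euclidean. Both divergences, and hence $f$, are $O(|z-z_0|^2)$.

### 4.1 Failure of the Bethe beliefs

The following is the classical convex envelope argument [Lebowitz and Penrose, 1966].

**Theorem 2** *Suppose $w(\psi;b,b')>1$. Observe $b$ at the left nodes of a block and $b'$ at the right nodes. Then the edge marginals of $Q$ stay a distance at least $c>0$ from $b\otimes b'$, for all $N$. The Bethe edge beliefs tend to $b\otimes b'$.*

**Proof.** The last claim holds because the edge potentials tend to one. For the first, center $\psi$ and let $\Pi$ be the product of the evidence. Under the constraints, $Q$ minimizes the convex functional
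$$KL(Q\|\Pi)-\frac1N\sum_{(ij)}\mathbb E_Q\psi(x_i,x_j).$$
Its value at the product distribution with marginals $z$ is $Nf(z)$.

Choose $z_1$ with $f(z_1)<0$, and write $z_0=\gamma z_1+(1-\gamma)z_2$. Then $f(z_2)=O(\gamma^2)$. For small $\gamma$, the corresponding mixture of two product distributions is feasible and has value at most $-c'N$, with $c'>0$. By symmetry $\mathbb E_Q\psi(x_i,x_j)\ge c'$ on every edge. Under $b\otimes b'$ this expectation is zero. □

### 4.2 Hardness for every potential

Call a network *$\epsilon$-close* if it arises from disjoint blocks by perturbing the pairwise log potentials by at most $\epsilon/N$ on each pair of nodes, and by at most $\epsilon$ in total at each node. The single-node potentials are arbitrary.

**Theorem 3** *Suppose $w(\psi;b,b')=1$, and let $\epsilon>0$. Fix any sufficiently large $N$. Consider $\epsilon$-close networks of degree $O(N)$ in which every node is observed, with evidence within $\epsilon$ of $b$ on the left and of $b'$ on the right. It is NP-hard to find the multipliers to a certain constant accuracy $\epsilon_N>0$. It is also NP-hard to find the pairwise marginals to inverse polynomial accuracy.*

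**Proof.** We may assume that $\epsilon$ is less than half of every entry of $b$ and $b'$.

*Two phases.* We first find an arbitrarily small quadratic polynomial $g$ such that $f+g$ has at least two minimizers, one of which, $z_a$, is within $\epsilon/4$ of $z_0$. We have $f\ge0=f(z_0)$. If $f$ has a second zero, take $g=0$.

Otherwise let $f_\gamma=f-\gamma|z-z_0|^2$. This takes negative values for every $\gamma>0$, because the constant in (3) is optimal. Let $l_\gamma$ be an affine function supporting the convex envelope of $f_\gamma$ at $z_0$. The contact set $\{f_\gamma=l_\gamma\}$ has $z_0$ in its convex hull. It does not contain $z_0$, for then $l_\gamma$ would be the tangent at $z_0$, which is zero. So it has at least two points.

Since $l_\gamma\le f$ and $l_\gamma(z_0)\ge-O(\gamma)$, we have $l_\gamma\to0$ as $\gamma\to0$. The contact set therefore shrinks to $z_0$. Take $g=-\gamma|z-z_0|^2-l_\gamma$ with $\gamma$ small.

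In either case, add to $g$ a small multiple of the squared distance to the line through $z_a$ and another minimizer. All minimizers now lie on this line. They are interior points, because entropy has infinite slope at the boundary. By analyticity there are finitely many. Let $z_b$ be a minimizer adjacent to $z_a$ on the line. Let $X$ be an affine function with $X(z_a)=0$ and $X(z_b)=1$. Then $X(X-1)>0$ at every other minimizer.

*The gadget.* Let $z=(p,p')$ now denote the empirical distributions of the two sides of a block. Give the block the distribution proportional to
$$\Pi(x)\exp\Big(N\big[(p-b)^\top\psi(p'-b')-g(z)\big]-\sqrt N\,X(z)(X(z)-1)+hX(z)\Big).$$
A quadratic polynomial in $z$ is a sum of pairwise and single-node terms. So this is a block, perturbed as little as we wish.

By the method of types, the total weight of a given $z$ is
$$\exp\big(-N(f+g)-\sqrt NX(X-1)+hX+O(\log N)\big).$$
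For a small constant $c$ and all $|h|\le c\sqrt N$, the law of $z$ therefore concentrates on $\{z_a,z_b\}$ as $N\to\infty$. It concentrates on $z_a$ at $h=-c\sqrt N$, and on $z_b$ at $h=c\sqrt N$. Choose $h$ in between so that the *phase* $\xi=\mathbf 1\{X>1/2\}$ is uniform. Then $X-\xi\to0$ in probability. Since $N$ is a constant of the reduction, rounding these parameters has a negligible effect.

*The network.* There is $c_0>0$ such that it is NP-hard to find the independence number $\iota$ of a cubic graph on $\nu$ vertices within $c_0\nu$ [Alimonti and Kann, 2000]. Choose $\mu\in(0,1)$ with $\mu|z_b-z_a|\le\epsilon/4$. Choose an integer $d\ge1/\mu$ so large that $\mu_*=(1+\mu)^d-1$ has $\log\mu_*>5/c_0$. Put $K=2\log d$.

Replace each vertex of the cubic graph by $d$ copies, and join all copies of adjacent vertices. Place a gadget at each vertex $u$ of the resulting graph, and let $P_0$ be the product of their distributions. Define
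$$P=\frac{P_0\,e^{J}}{Z},\qquad J=\log\mu\sum_uX_u-K\sum_{(uv)}X_uX_v.$$
For large $N$ this network is $\epsilon$-close and has degree $O(N)$.

Let $\Xi(\mu)=\sum_\xi\mu^{|\xi|}e^{-K\,e(\xi)}$, where $e(\xi)$ counts the edges with both phases equal to $1$. The independent sets contribute between $\mu_*^\iota$ and $2^\nu\mu_*^\iota$. Split a general set into its isolated vertices and the rest, noting that $k$ non-isolated vertices span at least $k/2$ edges. This shows that the full sum is larger by a factor of at most $(1+e^{-K/2})^{d\nu}\le e^\nu$. Hence
$$|\log\Xi(\mu)-\iota\log\mu_*|\le2\nu.\tag{21}$$

Replacing $X$ by $\xi$ changes each term of $J$ by a bounded variable that tends to zero in probability. Under $P_0$ the gadgets are independent given their phases. The terms of $J$ split into at most $6d$ classes, and the terms within a class involve disjoint gadgets. Hölder's and Jensen's inequalities now give
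$$\log Z=\log\Xi(\mu)-d\nu\log2+o(1)\,\nu.\tag{22}$$
Here and below, $o(1)$ refers to $N\to\infty$ and is uniform in the cubic graph.

*Its marginals.* Given all the other gadgets, the law of gadget $u$ under $P$ is its law under $P_0$ tilted by the bounded function
$$X_u\Big(\log\mu-K\sum_{v\sim u}X_v\Big).$$
So $z_u$ still concentrates on $\{z_a,z_b\}$. The conditional odds of $\xi_u=1$ are $(1+o(1))\mu\exp(-K\sum_{v\sim u}X_v)$, which is at most $\mu+o(1)$ with probability $1-o(1)$. By symmetry the marginals in gadget $u$ are given by $\mathbb E z_u$. They are thus within $\epsilon/2+o(1)$ of $z_0$.

*The reduction.* Let $Y$ be the convex set of evidence vectors that are within $3\epsilon/4$ of $b$ at left nodes and of $b'$ at right nodes. For $y\in Y$ let
$$\mathcal F(y)=\min\{KL(Q\|P_0)-\mathbb E_QJ:\ Q\text{ has marginals }y\}.$$
This function is convex. It attains its minimum $-\log Z$ at the marginals of $P$, which lie in $Y$. Its gradient is the vector of multipliers. These are bounded on $Y$, up to a constant per node, since the evidence is bounded below and the total potential at each node is bounded.

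Define $\mathcal F'$ and $Z'$ in the same way, with $1/d$ in place of $\mu$. Then $\mathcal F'-\mathcal F$ is a known affine function, and $\min_Y\mathcal F'=-\log Z'$. Equation (22) holds for $Z'$ too, and $0\le\log\Xi(1/d)\le\nu$.

Suppose we can find the multipliers within $\epsilon_N$. Projected gradient descent then finds points that minimize $\mathcal F$ and $\mathcal F'$ on $Y$ up to $O(\epsilon_Nn)$. Along the segment between them the derivative of $\mathcal F$ is monotone and $O(n)$. A Riemann sum therefore gives $\log(Z/Z')$ within $O(\epsilon_Nn)$.

Since $n=2Nd\nu$, this error is at most $\nu$ for a small constant $\epsilon_N$. By (21) and (22) we obtain $\iota$ within $5\nu/\log\mu_*<c_0\nu$. This proves the first claim.

Suppose instead that we can find the pairwise marginals. At $K=0$, $\mathcal F(y)$ is a sum over gadgets of constant size, and can be computed directly. It is concave in $K$, with derivative $\sum_{(uv)}\mathbb E_QX_uX_v$. Integrating gives $\mathcal F(y)$ to inverse polynomial accuracy.

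The Hessian of $\mathcal F$ is the inverse covariance matrix of the single-node statistics. It has norm $O(n)$, because every conditional probability of a node given the rest is bounded below. Finite differences thus give the multipliers, and the second claim follows. □

### 4.3 The threshold for binary networks

**Theorem 4** *Let $L>1$ and $0<m<1$, and let $m^*(L)$ be the positive root of $m^*=\tanh(Lm^*)$. Consider networks of $\pm1$ units on arbitrary graphs, with $\psi_{ij}=W_{ij}x_ix_j$, $\sum_j|W_{ij}|\le L$ and $|W_{ij}|\le\eta$. Let every node be observed, with a mean of absolute value at least $m$.*

*If $m>m^*(L)$, there is $\eta>0$ for which generalized inference can be solved in randomized time polynomial in $n$ and $1/\epsilon$. If $m<m^*(L)$, it is NP-hard for every $\eta>0$, even on graphs of bounded degree.*

**Proof.** Note that $L\kappa(m^*(L))=1$. If $m>m^*(L)$, then by (4) the loads at each node sum to at most $L\kappa(m)<1$. Apply theorem 1 with $b=\hat b$.

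If $m<m^*(L)$, choose $L'\in(1,L)$ with $m^*(L')>m$. Let $\psi=L'xx'$, and let $b=b'$ have mean $m^*(L')$. The load is exactly one, by the equality case of (4). Every log potential on two binary units is a weight term plus single-node terms. So for small $\epsilon$ and large $N$, the instances of theorem 3 belong to the stated class. □

## 5 Discussion

For networks of weak interactions, a single local condition marks both where clamping marginals in the Bethe free energy is justified and where generalized inference is tractable. The condition involves only the beliefs and one edge at a time. It can therefore be tested on the output of the algorithm of [Teh and Welling, 2001]. When it holds, it certifies that output at every node.

Three questions remain open:

- Theorem 1 needs each interaction to be smaller than a constant that shrinks with the slack $\delta$. We have not found the threshold for strong individual weights. For binary networks of a fixed degree, the natural guess is the spontaneous magnetization of the regular tree.
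- We compute marginals and multipliers, but do not draw samples from $Q$. Conditioning on a node can destroy (6), so the usual reduction from sampling to counting does not apply.
- The boundary case $m=m^*$ is not covered.

## References

[Abbaszadeh Minab et al., 2026] Abbaszadeh Minab, M., Caputo, P., Chen, Z., Morellini, M., and Sinclair, A. (2026). Nonlinear exchange dynamics for independent sets. arXiv:2607.29016.

[Ahlswede and Gács, 1976] Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4.

[Alimonti and Kann, 2000] Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237.

[Barvinok, 2016] Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

[Basak and Mukherjee, 2017] Basak, A. and Mukherjee, S. (2017). Universality of the mean-field for the Potts model. *Probability Theory and Related Fields*, 168.

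[Bresler et al., 2014] Bresler, G., Gamarnik, D., and Shah, D. (2014). Hardness of parameter estimation in graphical models. In *Advances in Neural Information Processing Systems*, volume 27.

[Caputo and Sinclair, 2024] Caputo, P. and Sinclair, A. (2024). Nonlinear dynamics for the Ising model. In *Symposium on Theory of Computing*.

[Carlson et al., 2022] Carlson, C., Davies, E., Kolla, A., and Perkins, W. (2022). Computational thresholds for the fixed-magnetization Ising model. In *Symposium on Theory of Computing*.

[Féray et al., 2016] Féray, V., Méliot, P.-L., and Nikeghbali, A. (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer.

[Galanis et al., 2015] Galanis, A., Štefankovič, D., and Vigoda, E. (2015). Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. *Journal of the ACM*, 62.

[Kearns and Saul, 1998] Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In *Uncertainty in Artificial Intelligence*.

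[Lebowitz and Penrose, 1966] Lebowitz, J. L. and Penrose, O. (1966). Rigorous treatment of the van der Waals–Maxwell theory of the liquid-vapor transition. *Journal of Mathematical Physics*, 7.

[Montanari, 2015] Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9.

[Patel and Regts, 2017] Patel, V. and Regts, G. (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 46.

[Sah et al., 2020] Sah, A., Sawhney, M., Stoner, D., and Zhao, Y. (2020). A reverse Sidorenko inequality. *Inventiones Mathematicae*, 221.

[Sly, 2010] Sly, A. (2010). Computational transition at the uniqueness threshold. In *Foundations of Computer Science*.

[Teh and Welling, 2001] Teh, Y. W. and Welling, M. (2001). Passing and bouncing messages for generalized inference. Technical Report GCNU TR 2001–001, Gatsby Computational Neuroscience Unit.
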